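# Silent Key Recovery from Encrypted Controllers that Disclose the Residue Signal: An Attack and a Lower Bound under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Learning With Errors (LWE) based encrypted controller can disclose its residue signal without giving anything else to a passive adversary. We study an adversary that alters the ciphertext sent to the actuator but must not trigger an alarm. For an observer based single-input single-output loop with Gaussian noise and sufficiently fine quantization, we construct an attack that reads only the residue and recovers the ternary key of length $N$ in $\kappa N^2$ steps. As $N\to\infty$, it evades every detector of the plant output that has false alarm probability $\alpha$ with probability at least $\Phi(\Phi^{-1}(1-\alpha)-\sqrt{2/\kappa}\ln 3)$, up to an arbitrarily small loss, where $\Phi$ is the standard normal distribution function. We then show that a test on the energy of the residue allows no higher probability to attacks that keep the loop in its operating range. This converse is unconditional for attacks that read only the residue. It holds for all polynomial-time attacks under the LWE assumption if the encryption errors are polynomially wide.

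## I. Introduction

Encrypted control lets an untrusted computer run a feedback law on ciphertexts [3], [4]. Encryption also hides the signals that an anomaly detector needs, so detection has usually involved a party that holds the secret key [5]. Jang, Lee, Kim, Tanaka, and Shim [1] removed this requirement. They modify the LWE based scheme of [6] so that the residue signal appears in the clear, and prove that the ciphertexts reveal no more than standard ciphertexts together with the residue [1, Theorem 2]. The method was extended to multi-sensor observers in [2], and another keyless detector is given in [7].

The adversary in that theorem is passive, whereas the reason for having a detector is that adversaries may be active. One would hope that the two protections complement each other, so that an adversary either learns only the residue or sets off the alarm. However, disclosure opens a path from the key back to the network. The actuator decrypts whatever it receives, the plant responds, and the response is published in the residue. The question is whether this path can be used without being noticed by a detector that watches the same signal.

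Without a detector, it is well known that keys can be recovered from reactions to altered ciphertexts [8], [9]. Stealthy attacks on control systems have been studied both with encryption [10] and without it [11], with the aim of disturbing the plant. The closest quantitative results concern covert communication, where a sender can convey on the order of $\sqrt T$ bits, and no more, in $T$ uses of a monitored noisy channel [12]–[14]. That sender knows its message and may encode it freely. Our adversary does not know the key, and has to make the actuator transmit it through a linear decryption map and the plant dynamics. To our knowledge, the time needed for undetected key recovery in encrypted control has not been determined.

In this paper, we determine it asymptotically for the controller of [1], in an observer based loop with Gaussian noise and a quantization that becomes finer as the key length $N$ grows. Let the horizon be $T\sim\kappa N^2$ and the false alarm probability be $\alpha$, and define
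$$
\beta(\alpha,\kappa):=\Phi\Big(\Phi^{-1}(1-\alpha)-\sqrt{2/\kappa}\,\ln 3\Big). \tag{1}
$$
We construct a polynomial-time attack that recovers the whole key without an alarm with probability at least $\beta(\alpha,\kappa)$, up to an arbitrarily small loss (Theorem 1). The detector may know the key and the exact plant output, but it does not see what the actuator receives. The value (1) depends on neither the plant nor the noise level. Thus, the noisiness of the residue, which is invoked in favor of disclosure in [1, Remark 5], does not protect the key in this limit.

Furthermore, we show how far the detector of [1] can be improved. Its cumulative sum (CUSUM) test, with a fixed drift above the noise variance, is evaded in $N^{1+\gamma}$ steps for any small $\gamma>0$ (Theorem 2). A test on the total energy of the residue forces the adversary to spend quadratic time, and holds it to (1) (Theorem 3). This converse concerns attacks that keep the loop in its operating range. It is unconditional when the attack reads only the residue. For polynomial-time attacks that read all ciphertexts, it uses the LWE assumption with wide errors.

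Several ingredients are borrowed. Hiding pulses at random times comes from covert pulse-position modulation [15], and sending only the receiver's current estimation error comes from Schalkwijk and Kailath [16]. The energy is computed with the identity of Guo, Shamai, and Verdú [17]. The converse combines a standard change of measure with the lossy matrices of [18].

Section II describes the system and states the problem. Section III presents the attack, and Section IV analyzes the two detectors. Section V evaluates (1) for the parameters of [1], and Section VI concludes.

*Notation:* We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors and sequences, and $*$ for convolution. Rounding is $\lceil x\rfloor:=\lfloor x+1/2\rfloor$, and $\mathrm{rd}(x)$ is an element of $\{-1,0,1\}$ nearest to $x$. The modulo operation takes values in $\mathbb Z_q:=\mathbb Z\cap[-q/2,q/2)$. The Kullback–Leibler divergence, in nats, is $D(\cdot\|\cdot)$. Limits are taken as $N\to\infty$, with the plant, the noise, and the gains fixed.

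## II. Preliminaries and Problem Formulation

### A. Encrypted controller with disclosed residue

Consider a single-input single-output plant of order $n$,
$$
x_p(t+1)=A_px_p(t)+B_pu(t)+w(t),\qquad y(t)=C_px_p(t)+v(t),
$$
with a nonzero transfer function. The noises $w$ and $v$ are independent, zero-mean, white, and Gaussian. We assume that the steady-state Kalman predictor exists, with a gain $L$ such that $A_p-LC_p$ is Schur stable. The initial state is independent, zero-mean, and Gaussian with the steady-state error covariance. The innovation variance is positive, and the units are chosen to make it one.

Let $A_p+B_pK$ be Schur stable. The observer based controller
$$
\begin{aligned}
x(t+1)&=(A_p+B_pK-LC_p)x(t)+Ly(t),\qquad x(0)=0,\\
u^c(t)&=Kx(t),\qquad r^c(t)=y(t)-C_px(t)
\end{aligned}\tag{2}
$$
is encrypted as in [1, Section IV], under the observability assumption made there. The scale factors are $1/\mathsf s_1,1/\mathsf L\in\mathbb N$, and the quantization step is $\mathsf s_2$. The key $\mathsf{sk}$ is uniform on $\{-1,0,1\}^N$. Over $T$ steps, encryption uses the LWE samples
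$$
(A,b),\qquad b=A\cdot\mathsf{sk}+e \bmod q,
$$
where $A\in\mathbb Z_q^{(T+n)\times N}$ is uniform. The entries of $e$ are independent discrete Gaussians of width $\sigma$, truncated to $[-\delta,\delta]$. As in [1, Theorem 3], $\mathsf L$ is small enough for these errors to be removed by rounding.

We use only the following properties of the design, which are read off from [1, Sections III and IV].

- **(P1)** The ciphertexts up to time $t$ can be computed in polynomial time from $(A,b)$ and $y(0),\dots,y(t)$. The disclosed residue $r(t)$ is a function of $y(0),\dots,y(t)$ alone.
- **(P2)** When the underlying integer controller is run without the modulus, its rescaled signals satisfy the three equations of (2) up to additive errors $\Delta_1,\Delta_2,\Delta_3$ of size $O(\mathsf s_2+\mathsf s_1\|x(t)\|+\mathsf s_1|y(t)|)$. From now on, $x$, $u^c$, and $r^c$ denote these signals.
- **(P3)** On receiving $\mathbf u\in\mathbb Z_q^{1\times(N+2)}$, the actuator applies
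$$
u=\mathsf s_2\big\lceil \mathsf s_1^2\lceil \mathsf L\cdot\mathsf{Dec}'(\mathbf u)\rfloor\big\rfloor,\qquad \mathsf{Dec}'(\mathbf u):=\mathbf u\,[1;-\mathsf{sk};1]\bmod q. \tag{3}
$$
As long as $|u^c|$ and $|r^c|$ have stayed below $q\mathsf L\mathsf s_1^2\mathsf s_2/4$, we have $r(t)=r^c(t)$, and the unaltered controller output $\mathbf u(t)$ gives $u(t)=u^c(t)$.

**Assumption 1.** The parameters satisfy $\varepsilon:=\mathsf s_2+\mathsf s_1\ln N\to0$ and $q\mathsf L\mathsf s_1^2\mathsf s_2/\ln N\to\infty$, and $\ln q$ is at most polynomial in $N$.

Assumption 1 is in force throughout. It can be met with a modulus polynomial in $N$.

### B. Problem formulation

The adversary knows the model and reads the network traffic. At each step, it may add any vector to $\mathbf u(t)$ before the ciphertext reaches the actuator. It leaves the sensor link and the controller state intact, and after $T$ steps it outputs a guess of $\mathsf{sk}$. We call it *residue-only* if its additions and its guess depend only on $r$ and its own random coins.

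A *detector* is any test based on $y(0),\dots,y(T-1)$, the samples $(A,b)$, and the key. This includes every test on the disclosed residue. It sees neither the altered ciphertext nor the applied input. It has *level* $\alpha\in(0,1)$ if its alarm probability without an attack is at most $\alpha+o(1)$.

Let $d(t):=u(t)-u^c(t)$, and define the innovation $\nu$ by
$$
\hat x(t+1)=A_p\hat x(t)+B_pu^c(t)+L\nu(t),\qquad \nu(t)=y(t)-C_p\hat x(t),\qquad \hat x(0)=0.
$$
Since $u^c$ is a function of past outputs, $y$ and $\nu$ determine each other causally, without the key. Subtracting this predictor from the plant gives
$$
\nu=z+g*d,\qquad g(0)=0,\qquad g(k)=C_p(A_p-LC_p)^{k-1}B_p\quad(k\ge1). \tag{4}
$$
Here $z$ is the attack-free innovation. Its entries are i.i.d. $\mathcal N(0,1)$, independent of the key, the samples, and the adversary's coins. The sequence $g$ decays exponentially. It is nonzero, because output injection preserves the first nonzero Markov parameter.

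We say that the loop is *in range* at time $t$ if $|\nu(\tau)|\le\ln N$ for all $\tau\le t$. The following lemma shows that an adversary can then read the innovation and inject affine functions of the entries of the key.

**Lemma 1.** For large $N$, the following hold whenever the loop is in range at time $t$.

1. $|r(t)-\nu(t)|=O(\varepsilon)$, uniformly in $t$.
2. Let $k_0,k_1$ be integers with $\mathsf s_2(|k_0|+|k_1|)\le\ln N$. Adding $k_0/(\mathsf L\mathsf s_1^2)$ to the first entry of $\mathbf u(t)$ and $-k_1/(\mathsf L\mathsf s_1^2)$ to its $(i+1)$-th entry gives $d(t)=\mathsf s_2(k_0+k_1\mathsf{sk}_i)$.

*Proof.* With $\tilde x:=x-\hat x$, property (P2) gives
$$
\begin{aligned}
\tilde x(t+1)&=(A_p-LC_p)\tilde x(t)+\Delta_1-B_p\Delta_2,\\
\hat x(t+1)&=(A_p+B_pK)\hat x(t)+B_p(K\tilde x(t)+\Delta_2)+L\nu(t),
\end{aligned}
$$
with $y=C_p\hat x+\nu$ and $r^c-\nu=\Delta_3-C_p\tilde x$. Let $X$ be the maximum of $\|\tilde x\|+\|\hat x\|$ up to time $t$. Stability yields $X=O(\ln N+\mathsf s_1X)$, so $X=O(\ln N)$. Hence the errors $\Delta_i$ are $O(\varepsilon)$, and so are $\tilde x$ and $r^c-\nu$. Since $u^c$ and $r^c$ are $O(\ln N)$, (P3) applies and proves the first claim.

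The addition changes $\mathsf{Dec}'(\mathbf u(t))$ by $(k_0+k_1\mathsf{sk}_i)/(\mathsf L\mathsf s_1^2)$, and there is no wrap-around by Assumption 1. The second claim follows from (3), because rounding commutes with integer shifts. ∎

A run is a *silent recovery* if the guess equals $\mathsf{sk}$, no alarm is raised, and the loop stays in range for all $t<T$.

**Problem 1.** Let $T/N^2\to\kappa\in(0,\infty)$. Find the largest probability of silent recovery that an adversary can attain against every detector of level $\alpha$, and a detector that allows no more.

**Remark 1.** The controller need not use the Kalman gain. If it uses another stabilizing observer gain $L'$, pass its residue through the stable public filter $\eta(t+1)=(A_p-LC_p)\eta(t)+(L-L')r(t)$, with $\eta(0)=0$. Then $r-C_p\eta=\nu+O(\varepsilon)$ in range, and Theorems 1 and 3 hold with this signal in place of $r$.

## III. Proposed Attack

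By Lemma 1, the adversary can make the actuator emit a small pulse proportional to $\mathsf{sk}_i$ and look for it in the residue. The detector sees the same signal, but does not know the time or the sign of the pulse. We first show that such pulses look like a slight increase of the noise variance, and then arrange them so that their total energy is as small as possible.

### A. Hiding a pulse in the innovation

The following lemma provides a pulse whose response has an almost flat spectrum. The plant may have zeros on or outside the unit circle.

**Lemma 2.** For every $a>0$, there is a finitely supported integer sequence $p$ on $t\ge0$ such that $h:=g*p/\|g*p\|$ satisfies
$$
\sum_{k\in\mathbb Z}\langle h,h(\cdot-k)\rangle^2<1+a^2. \tag{5}
$$

*Proof.* Let hats denote Fourier transforms, and take integrals with respect to the uniform probability measure on the circle. By Parseval's identity, the left side of (5) is
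$$
\int|\hat g\hat p|^4\Big/\Big(\int|\hat g\hat p|^2\Big)^2.
$$
The function $\hat g$ is continuous and has finitely many zeros. If $\hat p$ is replaced by $1/\max\{|\hat g|,c\}$, the ratio tends to $1$ as $c\to0$, by dominated convergence. Fix $c$ for which it is below $1+a^2$, and approximate this even continuous function uniformly by a cosine polynomial with rational coefficients. A delay and a scaling, neither of which changes the ratio, give $p$. ∎

The next lemma compares a randomly placed pulse in white noise with white noise of variance $1+\rho$.

**Lemma 3.** Let $a\le1/4$ and $0<\rho\le1$. Let $\theta\in\mathbb R$, $U\in\mathbb R^W$, and $z\sim\mathcal N(0,I_W)$ be independent, with $|\theta|\le2a$ and $m:=\mathbb E\theta^2$. Suppose that $U$ is a unit vector with the same law as $-U$, and that $\mathbb E\langle U,U'\rangle^2\le(1+a^2)/W$ for an independent copy $U'$. Then the law $P$ of $\theta U+z$ satisfies
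$$
D\big(P\,\|\,\mathcal N(0,(1+\rho)I_W)\big)\le\frac{(W\rho-m)^2+3a^2m^2}{2W}+3\rho^2. \tag{6}
$$

*Proof.* Let $f$ and $f_\rho$ be the two densities. By Jensen's inequality, the divergence is at most $\ln\int f^2/f_\rho$. With an independent copy $(\theta',U')$, Gaussian integration gives
$$
\int\frac{f^2}{f_\rho}=\Big(1+\frac{\rho^2}{1+2\rho}\Big)^{W/2}\,\mathbb E\exp\frac{(1+\rho)\theta\theta'\langle U,U'\rangle-\rho(\theta^2+\theta'^2)/2}{1+2\rho}.
$$
By the symmetry of $U$, the expectation is at most
$$
\mathbb E\exp\Big(-\frac{\rho(\theta^2+\theta'^2)}{2(1+2\rho)}\Big)+\mathbb E\big[\cosh(\theta\theta'\langle U,U'\rangle)-1\big].
$$
The first term is at most $1-\rho m+3\rho^2$, since $e^{-x}\le1-x+x^2/2$ for $x\ge0$. The second is at most $(1+3a^2)m^2/(2W)$, since $\cosh x-1\le(x^2/2)\cosh x$ and $\cosh(4a^2)\le1+a^2$. Using $\ln(1+x)\le x$, the divergence is at most
$$
\frac{W\rho^2}{2}-\rho m+\frac{(1+3a^2)m^2}{2W}+3\rho^2,
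$$
which equals the right side of (6). ∎

### B. Attack and its analysis

Repeating a fixed pulse until all $N$ entries are read correctly would take energy of order $N\ln N$. The adversary avoids this by subtracting its current estimate of $\mathsf{sk}_i$, so that the pulses fade as it learns. This is possible because the residue is disclosed in real time.

Let $s$ be uniform on $\{-1,0,1\}$, and let $S=\gamma s+\sqrt\gamma Z$ with an independent $Z\sim\mathcal N(0,1)$. The conditional mean of $s$ is
$$
\psi_\gamma(S)=\frac{2\sinh S}{e^{\gamma/2}+2\cosh S}.
$$
It is $1$-Lipschitz, because its derivative is the conditional variance. The error $\mathrm{mmse}(\gamma):=\mathbb E(s-\psi_\gamma(S))^2$ is positive, nonincreasing, and at most $1$. By [17, Theorem 1], it is twice the derivative in $\gamma$ of the mutual information $I(s;S)$. Therefore,
$$
\int_0^\infty\mathrm{mmse}(\gamma)\,d\gamma=2\ln3. \tag{7}
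$$

Fix $a\in(0,1/4]$, and take $p$ and $h$ from Lemma 2. Put $J:=\lceil\ln^2N\rceil$, and let $\bar h$ be the restriction of $h$ to its first $J$ samples, normalized to unit norm. Let $\iota:=\mathsf s_2\|g*p\|$, and let $a'$ be the largest multiple of $\iota$ not exceeding $a$. Then $\iota\to0$ and $a'\to a$.

For any time $\tau$ and any multiple $c$ of $\iota$ with $|c|\le a'$, Lemma 1 lets the adversary inject
$$
d=\pm\frac{a'\mathsf{sk}_i-c}{\|g*p\|}\,p(\cdot-\tau),\qquad\text{so that}\qquad g*d=\pm(a'\mathsf{sk}_i-c)\,h(\cdot-\tau). \tag{8}
$$

**Algorithm 1** (Proposed attack).

*Input:* $a$, a constant $J_0\ge1$, and lengths $W_0,\dots,W_{J-1}\ge J$ with $N\sum_jW_j\le T$.

1. Set $S_i\leftarrow0$ for $i=1,\dots,N$.
2. In each round $j=0,\dots,J-1$, visit the indices $i$ in a fresh uniformly random order. Give each index the next $W_j$ time steps, called a *slot*, and do the following.
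   - If $j<J_0$, let $c$ be the multiple of $\iota$ nearest to $a'\psi_{ja^2}(S_i)$. Otherwise, let $c=a'\,\mathrm{rd}(S_i/(ja^2))$.
   - Draw a uniform sign, and draw $\tau$ uniformly from the first $W_j-J+1$ steps of the slot. Inject (8), and put $U:=\pm\bar h(\cdot-\tau)$ with the same sign.
   - At the end of the slot, set $S_i\leftarrow S_i+a(\langle U,r\rangle+c)$.
3. Output $\mathrm{rd}(S_i/(Ja^2))$ as the guess of $\mathsf{sk}_i$.

Let $S_{ij}$ be the value of $S_i$ after $j$ rounds. Let $U_{ij}$ and $\theta_{ij}:=a'\mathsf{sk}_i-c$ be the direction and the amplitude of the pulse for index $i$ in round $j$, so that $|\theta_{ij}|\le2a$.

For the analysis, we define an *ideal run* by two changes. First, $h$ is replaced by $\bar h$ in the response (8), so that $\nu=z+\sum_{i,j}\theta_{ij}U_{ij}$. Second, once the loop leaves its range, the injections remain exact and the adversary reads $\nu$ in place of $r$. Until then, $r$ is the same causal function of $\nu$ as in the actual loop.

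The vectors $U_{ij}$ are orthonormal and are chosen independently of $z$ and $\mathsf{sk}$. Hence the variables $\langle U_{ij},z\rangle$ are i.i.d. $\mathcal N(0,1)$, independent of the key and of the adversary's coins. We write $Z_{ij}:=\sum_{l<j}\langle U_{il},z\rangle$.

**Lemma 4.** Let $T=O(N^2)$. The joint laws of $\nu$, the key, the samples, and the coins in the actual and ideal runs are at total variation distance $o(1)$. In the ideal run, uniformly in $i$ and $j$,
$$
|S_{ij}-ja^2\mathsf{sk}_i-aZ_{ij}|\le j\cdot o(1). \tag{9}
$$
With probability $1-o(1)$, the loop stays in range and the guess equals $\mathsf{sk}$.

*Proof.* In the ideal run, $|\nu(t)-z(t)|\le1$. The range is therefore left with probability at most $2Te^{-(\ln N-1)^2/2}=o(1)$.

Consider the intermediate run in which only the second change is made. It agrees with the actual run until the range is left. Given the key, the samples, and the coins, both the intermediate and the ideal run add to $z(t)$ a function of the past of $\nu$. The divergence between them is half the expected squared norm of the difference of these two drifts. It is at most $\frac12(NJ\|h-\bar h\|)^2$, which is $o(1)$ because $h$ decays exponentially. Pinsker's inequality gives the first claim.

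By Lemma 1, the increment of $S_i$ in round $j$ is $a(a'\mathsf{sk}_i+\langle U_{ij},z\rangle+O(\varepsilon))$. This proves (9). Consequently, for large $N$ and all $j\ge1$,
$$
\mathrm{rd}\Big(\frac{S_{ij}}{ja^2}\Big)\ne\mathsf{sk}_i\ \Longrightarrow\ |Z_{ij}|\ge\frac{ja}4,\qquad \Pr\Big[|Z_{ij}|\ge\frac{ja}4\Big]\le2e^{-ja^2/32}. \tag{10}
$$
The guess is thus wrong with probability at most $2Ne^{-Ja^2/32}=o(1)$. ∎

The following theorem is the main result. Its proof makes the slot lengths proportional to the expected pulse energies, so that the apparent noise variance is constant in time.

**Theorem 1.** Suppose that Assumption 1 holds and $T/N^2\to\kappa\in(0,\infty)$. For every $\epsilon>0$, there is a polynomial-time residue-only attack such that, against every detector of level $\alpha$,
$$
\liminf_{N\to\infty}\Pr[\text{silent recovery}]\ge\beta(\alpha,\kappa)-\epsilon.
$$

*Proof.* In this proof, the constants in $O(a^2)$ depend only on $\kappa$.

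*Choice of parameters.* Define
$$
\mu_j:=a^2\,\mathrm{mmse}(ja^2)\quad(j<J_0),\qquad \mu_j:=8a^2e^{-ja^2/32}\quad(j\ge J_0).
$$
By (7) and monotonicity, $\sum_{j\ge0}a^2\,\mathrm{mmse}(ja^2)$ lies between $2\ln3$ and $2\ln3+a^2$. We can therefore fix $J_0$ so that
$$
\Big|\sum_{j<J_0}\mu_j-2\ln3\Big|\le a^2,\qquad \sum_{j\ge J_0}\mu_j\le a^2. \tag{11}
$$
Run Algorithm 1 with
$$
\rho:=\frac{N(2\ln3+3a^2)}{T},\qquad W_j:=\Big\lceil\frac{\mu_j}{\rho}+\sqrt N\Big\rceil.
$$
The product $N\rho$ is bounded in terms of $\kappa$. By (11), for large $N$ the slots fit into the horizon and leave at most $2a^2T$ steps unused. By Lemma 4, it suffices to consider the ideal run.

*Comparison with white noise.* Let $P$ be the law of $(\mathsf{sk},A,b,\nu)$ in the ideal run. Let $Q_\rho$ be the law under which $\nu$ is i.i.d. $\mathcal N(0,1+\rho)$ and independent of $(\mathsf{sk},A,b)$. We claim that
$$
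D(P\|Q_\rho)\le O(a^2)+o(1). \tag{12}
$$

Apply the chain rule slot by slot. By convexity, each term can only increase if we also condition on the adversary's earlier coins. Under this conditioning, the amplitudes $\theta_{ij}$ of the current round are fixed, and the next index is uniform among the $k$ indices not yet visited in that round. Let $m$ be the average of $\theta_{ij}^2$ over these $k$ indices.

The direction $U$ is independent of the index, and
$$
\mathbb E\langle U,U'\rangle^2\le\frac{1}{W_j-J+1}\sum_{l\in\mathbb Z}\langle\bar h,\bar h(\cdot-l)\rangle^2\le\frac{1+a^2}{W_j}
$$
for large $N$. Here we used that (5) is strict, $\bar h\to h$ in $\ell_1$, and $W_j\ge\sqrt N$. Hence each slot contributes at most the expectation of (6). The terms $3\rho^2$ add up to $3NJ\rho^2=o(1)$. We bound the other contributions in three groups.

First, let $j<J_0$. By (9) and the Lipschitz property, $\theta_{ij}$ differs by a uniform $o(1)$ from
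$$
a\big(\mathsf{sk}_i-\psi_{ja^2}(ja^2\mathsf{sk}_i+aZ_{ij})\big).
$$
These variables are bounded, i.i.d. over $i$, and independent of the visiting order, and their second moment is $\mu_j$. Thus $\mathbb E(m-\mu_j)^2\le 2/k+o(1)$, whose average over $k=1,\dots,N$ is $o(1)$. Also, $W_j\rho\to\mu_j$ and $N/W_j\le N\rho/\mu_j$. Round $j$ therefore contributes at most $\frac32a^2N\rho\mu_j+o(1)$. By (11), these $J_0$ rounds contribute $O(a^2)+o(1)$.

Second, let $j\ge J_0$. By (10), $\theta_{ij}^2\le4a^2\,\mathbf 1\{|Z_{ij}|\ge ja/4\}$. These upper bounds are i.i.d. over $i$, independent of the order, at most $1$, and have mean at most $\mu_j$. Hence $\mathbb Em^2\le\mu_j^2+\mu_j/k$. The fraction in (6) is at most $W_j\rho^2/2+m^2/W_j$, so round $j$ contributes at most
$$
\frac{NW_j\rho^2}{2}+\frac{N\mu_j^2+\mu_j(1+\ln N)}{W_j}\le\frac32N\rho\mu_j+O(N^{-1/2}).
$$
By (11), the sum over $J_0\le j<J$ is $O(a^2)+o(1)$.

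Third, each unused step contributes $D(\mathcal N(0,1)\|\mathcal N(0,1+\rho))\le\rho^2/2$. Their total is at most $a^2T\rho^2=O(a^2)$. This proves (12).

*Probability of an alarm.* Without an attack, $d=0$ as long as the loop is in range, so the attack-free law is within $o(1)$ of $Q_0$. By the Neyman–Pearson lemma, the most powerful test of $Q_0$ against $Q_\rho$ thresholds $\|\nu\|^2$. The statistic $(\|\nu\|^2-T)/\sqrt{2T}$ is asymptotically normal with unit variance. Its mean is zero under $Q_0$ and $\rho\sqrt{T/2}$ under $Q_\rho$. Hence, under $Q_\rho$, a detector of level $\alpha$ raises no alarm with probability at least
$$
\Phi\Big(\Phi^{-1}(1-\alpha)-\frac{2\ln3+3a^2}{\sqrt{2\kappa}}\Big)-o(1).
$$
By (12) and Pinsker's inequality, the same holds under $P$ with a further loss of $O(a)+o(1)$. Choosing $a$ small and applying Lemma 4 completes the proof. ∎

**Remark 2.** Theorem 1 does not contradict [1, Theorem 2], whose adversary is passive. It shows that the guarantee cannot be extended to adversaries constrained only by a detector. As $\kappa\to\infty$, the value (1) tends to $1-\alpha$, which is the probability of no alarm when there is no attack at all. The recovered key also opens every other channel that shares it.

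## IV. Application to Detector Design

### A. The CUSUM test

The simulations of [1] use the statistic
$$
C(t+1)=\max\{C(t)+r(t)^2-b_0,\,0\},\qquad C(0)=0,
$$
and raise an alarm when it exceeds a threshold. The following theorem shows that this test is evaded in almost linear time.

**Theorem 2.** Suppose that Assumption 1 holds and $\varepsilon\ln N\to0$. Fix $b_0>1$ and $\gamma\in(0,1]$, and let $T=\lceil N^{1+\gamma}\rceil$. There is a polynomial-time residue-only attack that achieves silent recovery with probability at least $1-\alpha-o(1)$ against the CUSUM test, for any threshold that gives level $\alpha$.

*Proof.* Run Algorithm 1 with $a=1/4$, $J_0=1$, and all slots of length $W=\lfloor T/(NJ)\rfloor$. By Lemma 4, it suffices to bound the alarm probability in the ideal run.

For a signal $f$ and a time interval $I$, let $f_I$ be its restriction, and put $M(f):=\max_I(\|f_I\|^2-b_0|I|)$, where $I$ may be empty. The test thresholds $M(r)$. Since $b_0>1$, there is $\omega\in(0,1/2)$ with $\mathbb Ee^{\omega(z(t)^2-b_0)}=1$.

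We use the following theorem of Iglehart [19]. For i.i.d. non-lattice increments $X$ with $\mathbb EX<0$, $\mathbb Ee^{\omega X}=1$, and $\mathbb E|X|e^{\omega X}<\infty$, the largest sum $M_T$ over an interval of $[0,T)$ is such that $\omega M_T-\ln T$ converges in law to a shifted Gumbel distribution. This applies to $M(z)$. Since the limit law is continuous, it is enough to prove that, with probability $1-o(1)$, we have $M(r)=M(z)+o(1)$ without an attack and $M(r)\le M(z)+o(1)$ under the attack.

By Gaussian concentration and a union bound, with probability $1-o(1)$ all intervals satisfy $\|z_I\|\le\sqrt{|I|}+3\sqrt{\ln T}$. Moreover,
$$
\|r_I-z_I\|\le\sqrt{|I|/W+2}+O(\varepsilon\sqrt{|I|}),
$$
where the first term is absent if $I$ meets no pulse. As $b_0>1$, only intervals of length $O(\ln N)$ contribute to $M(r)$ or $M(z)$. On those that meet no pulse, $\|r_I\|^2-\|z_I\|^2=O(\varepsilon\ln N)=o(1)$. This settles the attack-free case.

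On the short intervals that meet a pulse, the difference is $O(\sqrt{\ln N})$. There are $N(\ln N)^{O(1)}$ of them, and they are chosen independently of $z$. Each satisfies $\Pr[\|z_I\|^2-b_0|I|>x]\le e^{-\omega x}$. With probability $1-o(1)$, none of them exceeds $x=(1+\gamma/2)\ln N/\omega$. Since $M(z)/\ln N\to(1+\gamma)/\omega$ in probability, these intervals do not raise $M(r)$ above $M(z)$. ∎

### B. An optimal detector

We now consider the *energy test*, which raises an alarm if
$$
\sum_{t<T}r(t)^2>T+\Phi^{-1}(1-\alpha)\sqrt{2T}. \tag{13}
$$
It uses only the disclosed residue and needs no key.

For a given adversary, let $p_0$ be the probability that it guesses the key when its view is generated, through (P1), from $(A,b)$ and an independent i.i.d. $\mathcal N(0,1)$ sequence $\nu$. In that experiment, its additions have no effect. The following lemma shows that any gain over $p_0$ has to be paid for in energy.

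**Lemma 5.** Let $(\mathsf{sk},A,b)$ have any joint law, independent of the noise. For every adversary and all real $E$ and $\ell$,
$$
\Pr\big[\text{guess}=\mathsf{sk},\ \|\nu\|^2\le E\big]\le\Pr\big[\|z\|^2\le E-2\ell\big]+e^{\ell}p_0. \tag{14}
$$

*Proof.* Fix $(\mathsf{sk},A,b)$ and the adversary's coins. Since $g(0)=0$, the term $(g*d)(t)$ in (4) is a function of $\nu(0),\dots,\nu(t-1)$. The density of $\nu$ with respect to $\mathcal N(0,I_T)$ is therefore
$$
\exp\big(\tfrac12\|\nu\|^2-\tfrac12\|\nu-g*d\|^2\big)=\exp\big(\tfrac12\|\nu\|^2-\tfrac12\|z\|^2\big).
$$
It is below $e^\ell$ whenever $\|\nu\|^2\le E$ and $\|z\|^2>E-2\ell$. A correct guess together with these two inequalities thus has probability at most $e^\ell p_0$. ∎

An adversary with unlimited computing power could obtain the key from the ciphertexts alone. Attacks that read them therefore call for a computational assumption. In the reductions below, real numbers are handled to polynomially many bits.

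**Assumption 2.** There are $k$ and $\delta_0\ge1$, depending on $N$, with $k\ln q=o(N)$, such that decisional LWE with dimension $k$, modulus $q$, a uniform secret, and some error distribution bounded by $\delta_0$ admits only negligible advantage in time polynomial in $N$. The encryption errors satisfy $\delta\ge\sigma$ and $\sigma/(N^3\delta_0)\to\infty$.

A typical choice is $k\approx\delta_0\approx\sqrt N$ and $\sigma=N^4$, with a polynomial modulus.

**Theorem 3.** Suppose that Assumption 1 holds, $N\varepsilon\to0$, and $T/N^2\to\kappa\in(0,\infty)$. Then the energy test has level $\alpha$, and
$$
\limsup_{N\to\infty}\Pr[\text{silent recovery}]\le\beta(\alpha,\kappa) \tag{15}
$$
in each of the following cases.

1. The adversary is residue-only, with unlimited computing power.
2. The adversary runs in polynomial time, and Assumption 2 holds.

For errors of any width, suppose instead that every polynomial-time algorithm finds $\mathsf{sk}$ from $(A,b)$ with probability at most $e^{-cN}$ for large $N$. Then (15) holds for all polynomial-time adversaries with $c$ in place of $\ln3$ in (1).

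*Proof.* In range, Lemma 1 gives $\|r-\nu\|=O(\varepsilon\sqrt T)$. If either $\|r\|^2$ or $\|\nu\|^2$ is $O(T)$, the two differ by $O(\varepsilon T)=o(N)$. The central limit theorem then shows that the test has level $\alpha$. It also follows that a silent recovery implies the event on the left of (14), with
$$
E=T+\Phi^{-1}(1-\alpha)\sqrt{2T}+o(N).
$$
Call this event $\mathcal W$. If $p_0\le e^{-\lambda}$ with $\lambda=cN+o(N)$, then Lemma 5 with $\ell=\lambda-\sqrt N$ gives
$$
\Pr[\mathcal W]\le\Phi\Big(\Phi^{-1}(1-\alpha)-c\sqrt{2/\kappa}\Big)+o(1). \tag{16}
$$

In case 1, the view that defines $p_0$ is independent of the key by (P1). Hence $p_0\le3^{-N}$, and (16) gives (15). For the last claim of the theorem, the experiment that defines $p_0$ can be simulated from $(A,b)$ in polynomial time, so $p_0\le e^{-cN}$.

In case 2, we change the law of $(A,b)$ twice, following [18]. First, replace $A$ by $A_1A_2+A_3\bmod q$, where $A_1\in\mathbb Z_q^{(T+n)\times k}$ and $A_2\in\mathbb Z_q^{k\times N}$ are uniform, and $A_3$ has independent entries from the distribution in Assumption 2. A hybrid argument over the columns shows that this matrix is computationally indistinguishable from a uniform one. Given the matrix, one can sample the key, the errors, and the noise, simulate the loop with the adversary, and decide whether $\mathcal W$ occurs. Thus $\Pr[\mathcal W]$ changes by $o(1)$.

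Second, replace $b=A_1A_2\mathsf{sk}+A_3\mathsf{sk}+e$ by $b=A_1A_2\mathsf{sk}+e$, both modulo $q$. The entries of $A_3\mathsf{sk}$ are at most $N\delta_0$ in magnitude. The law of each entry of $e$ is unimodal with largest mass $O(1/\sigma)$, so a unit shift moves it by $O(1/\sigma)$ in total variation. Hence the law of $(\mathsf{sk},A,b)$, and with it $\Pr[\mathcal W]$, changes by $O(TN\delta_0/\sigma)=o(1)$.

After both changes, the view that defines $p_0$ depends on the key only through $A_2\mathsf{sk}$, which takes at most $q^k$ values. Therefore $p_0\le q^k3^{-N}=e^{-N\ln3+o(N)}$. Lemma 5 applies to the changed law, and (16) proves (15). ∎

Theorem 1 places no restriction on the width of the errors. Together, Theorems 1 and 3 thus solve Problem 1 in cases 1 and 2: the value is $\beta(\alpha,\kappa)$, and the energy test attains it. In these cases, giving the detector the key does not help.

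**Remark 3.** Theorem 3 concerns recovery of the entire key, and the alarm may come as late as time $T$. It does not exclude the leakage of a part of the key or of individual plaintexts, and it does not cover attacks that drive the loop out of range. For narrow errors and adversaries that read the ciphertexts, it gives the quadratic order under exponential hardness, but not the constant.

## V. Numerical Illustration

The example of [1] has $N=2^{11}$ and a sampling period of $0.1$ s. Suppose that Gaussian noise is added to that plant, and that the false alarm probability over the lifetime of one key is $\alpha=0.05$. With $\kappa=T/N^2$, the value (1) is approximately $\Phi(1.645-3182/\sqrt T)$.

| Lifetime of the key | $T$ | $\beta(\alpha,\kappa)$ |
|---|---|---|
| 1 day | $8.6\times10^5$ | 0.04 |
| 1 week | $6.0\times10^6$ | 0.64 |
| 30 days | $2.6\times10^7$ | 0.85 |
| 1 year | $3.2\times10^8$ | 0.93 |

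The value crosses $1/2$ at about $4.3$ days. These numbers evaluate the limit formula. They are neither simulation results nor guarantees for finite $N$, and the rate of convergence may depend on the plant and the quantization. The errors in [1] are narrow ($\sigma=3.2$), so case 2 of Theorem 3 does not apply to them.

## VI. Conclusion

We have studied how far the security of a residue-disclosing encrypted controller extends to adversaries that alter the actuator's ciphertext. In an observer based loop with Gaussian noise and sufficiently fine quantization, no detector of the plant output prevents silent recovery of the key once the horizon is a large multiple of $N^2$. The CUSUM test with a fixed drift above the noise variance fails after almost linear time. The energy test is asymptotically optimal against in-range attacks that read only the residue and, under the LWE assumption with wide errors, against all in-range polynomial-time attacks.

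A system of this type should therefore renew its key on the time scale given by (1), or let the plant side verify the computation, for instance along the lines of [20]. The exact constant for narrow errors and the extension to multi-input multi-output systems remain open.
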